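# Generic Selection of Local Minimizers by an Inertial System with a Subanalytic Convex Potential and a Slowly Varying Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^n$, we consider the system

$$(S)\qquad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))+\epsilon(t)\nabla U(x(t))=0,\qquad\gamma>0,$$

where $\Phi$ is convex and attains its minimum, both gradients are locally Lipschitz, and the control $\epsilon$ is slow (it tends to zero and is not integrable). Cabot proved that bounded trajectories converge to the minimizer of $U$ over $\operatorname{argmin}\Phi$ when $U$ is convex and this minimizer is unique. He conjectured that, for nonconvex $U$, almost every trajectory selects a local minimizer. We prove a generic form of this conjecture. Suppose that $\Phi$ is subanalytic, that $U$ has a locally Lipschitz Hessian, and that $\epsilon$ is positive and $\mathcal C^1$ with $\dot\epsilon=O(\epsilon^{2-\eta})$ for every $\eta>0$. If $\Phi$ has quadratic growth, $\dot\epsilon=o(\epsilon)$ is enough. Then, for almost every linear perturbation of $U$, every bounded trajectory converges. Unless the initial condition lies in a set of dimension at most $2n-1$, the limit is a strict local minimizer of the perturbed potential over $\operatorname{argmin}\Phi$. Without the perturbation the conjecture is false: in a planar semialgebraic example, a nondegenerate maximizer attracts an open set of initial conditions.

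**Key Words.** Heavy ball with friction, slow control, hierarchical minimization, nonconvex optimization, saddle points, subanalytic functions.

## 1. Introduction

Equip $\mathbb R^n$ with the Euclidean scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Take a convex function $\Phi$ with a nonempty set of minimizers $S$, and a second potential $U$. In order to minimize $U$ over $S$, Cabot (Ref. 1) added a vanishing force to the heavy ball equation:

$$(S)\qquad \ddot x(t)+\gamma\dot x(t)+\nabla\Phi(x(t))+\epsilon(t)\nabla U(x(t))=0 .$$

The control $\epsilon(t)\ge0$ tends to zero, and it is called slow if $\int_0^{+\infty}\epsilon=+\infty$. The main result of Ref. 1, its Theorem 5.1, concerns a nonincreasing slow control and a convex potential $U$ which is bounded from below and has a unique minimizer $p$ over $S$. It states that every bounded trajectory converges to $p$. Section 5.2 of Ref. 1 conjectures an extension to nonconvex $U$, in which almost every initial condition leads to a local minimum of $U$ on $S$.

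The convex theory has been developed in several directions. The Tikhonov case $U(x)=|x|^2/2$ is due to Attouch and Czarnecki (Ref. 2). For the first-order system in finite dimension, Cabot (Ref. 3) obtained the convergence to zero of the distance to $\operatorname{argmin}_SU$. Attouch and Czarnecki (Ref. 4) proved weak convergence for (S) in Hilbert spaces without uniqueness, under an integrability condition on the conjugate of $\Phi$ and the bound $0\le-\dot\epsilon\le k\epsilon^2$. For recent work on the convex problem, see Ref. 5.

In the nonconvex case, one must show that saddle points are avoided. This is known for the uncontrolled heavy ball with a Morse potential (Ref. 6), for first-order methods with variable steps and a fixed objective (Refs. 7–8), and for proximal methods on generic semialgebraic problems (Ref. 9). The closest work known to us is that of Swenson, Murray, Poor, and Kar (Ref. 10). They treat the first-order analogue of (S) when $\Phi$ is a quadratic form, so that $S$ is a linear subspace. They prove convergence to the critical set under a Sard condition. Under a continuity assumption on eigenvectors, they also construct $\mathcal C^1$ stable manifolds at nondegenerate saddles.

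These results do not cover (S). The set $S$ may have a curved boundary and corners, and $\Phi$ need not be twice differentiable there, as the penalty $d_S^2/2$ of Ref. 1 shows. Moreover, when $\Phi$ is degenerate, the directions normal to $S$ relax at different rates, which may all tend to zero.

We obtain the following results. As in Refs. 9 and 11, genericity refers to the tilted potentials $U_b=U-\langle b,\cdot\rangle$.

- For locally Lipschitz gradients, any continuous slow control, and almost every $b$, every bounded trajectory converges to a stationary point of $U_b$ on $S$ (Corollary 3.1). This follows from Theorem 3.1, which contains Cabot's theorem.
- Suppose also that $\Phi$ is subanalytic, that $\nabla^2U$ is locally Lipschitz, and that $\epsilon$ varies slowly in the sense of Assumption (B3) below. Then, for almost every $b$ and almost every initial condition, the limit of a bounded trajectory is a strict local minimizer (Theorem 4.1). This is our main result. It allows every $\gamma>0$, and (B3) is weaker than the bound on $\dot\epsilon$ in Ref. 4.
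- Without the tilt the conjecture fails, even for semialgebraic data and a nondegenerate stationary point (Proposition 5.1).

The main idea is to follow the variable $w=x+\nabla\Phi(x)/\epsilon$ instead of $x$. A subanalytic $\Phi$ may be singular along $S$, but near almost every $w$ its resolvents are analytic, up to $\epsilon=0$, in $w$ and a fractional power of $\epsilon$. We do not know whether Theorem 4.1 remains true for all slow controls, or without subanalyticity.

Section 2 fixes the setting, and Section 3 deals with stationarity. Section 4 contains the main theorem and Section 5 the counterexample. The longer proofs are gathered in Section 6.

## 2. (S) System and Constrained Optimization

**2.1. Stationary Points.** Throughout, $\gamma>0$ and the following assumptions hold.

- (A1) $\Phi:\mathbb R^n\to\mathbb R$ is convex and $\mathcal C^1$, $\nabla\Phi$ is locally Lipschitz, and $S:=\operatorname{argmin}\Phi\neq\emptyset$. We normalize $\min\Phi=0$.
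- (A2) $U:\mathbb R^n\to\mathbb R$ is $\mathcal C^1$ and $\nabla U$ is locally Lipschitz.
- (A3) $\epsilon:\mathbb R_+\to\mathbb R_+$ is continuous, $\epsilon(t)\to0$, and $\int_0^{+\infty}\epsilon=+\infty$.

A trajectory is called bounded if it is defined and bounded on all of $\mathbb R_+$. We write $d_S$, $P_S$, $N_S$ for the distance to $S$, the projection onto $S$, and the normal cone. The set of stationary points of $U$ on $S$ is

$$\Sigma=\{p\in S:\ -\nabla U(p)\in N_S(p)\}.$$

Replacing $U$ by $U_b$ gives the system $(S_b)$ and the set $\Sigma_b$. Robinson's normal map (Ref. 12),

$$G(w)=\nabla U(P_S(w))+w-P_S(w),$$

is locally Lipschitz. The map $p\mapsto p-\nabla U_b(p)$ is a bijection from $\Sigma_b$ onto $G^{-1}(b)$, with inverse $P_S$.

**2.2. Resolvents.** For $s>0$, set

$$\varphi_s(w)=\min_x\{\Phi(x)/s+|x-w|^2/2\},$$

and let $J_s(w)$ be the minimizer. Thus

$$x=J_s(w)\iff w=x+\nabla\Phi(x)/s. \tag{1}$$

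The map $J_s=I-\nabla\varphi_s$ is monotone and nonexpansive, fixes the points of $S$, and converges pointwise to $P_S$ as $s\to0$. If $J_s$ is $\mathcal C^1$ on a ball $W$, then $DJ_s$ is symmetric there. By (1), its spectrum lies in $[s/(s+L),1]$, where $L$ depends only on $\Phi$ and $W$.

## 3. General Properties: Convergence to Stationary Points

**Theorem 3.1.** Assume (A1)–(A3), and let $x$ be a bounded trajectory of (S).

- (i) We have $\dot x(t)\to0$ and $\Phi(x(t))\to0$.
- (ii) If $U(\Sigma)$ has empty interior in $\mathbb R$, then every cluster point of $x(t)$ belongs to $\Sigma$.

The proof is in Section 6.1. If $U$ is convex, then $\Sigma=\operatorname{argmin}_SU$ and $U(\Sigma)$ has at most one element. We therefore recover Theorem 5.1 of Ref. 1, without the monotonicity of $\epsilon$ or the lower bound on $U$.

**Corollary 3.1.** Assume (A1)–(A3). For all $b$ outside a Lebesgue null set depending only on $S$ and $U$, the set $\Sigma_b$ is finite in every ball, and every bounded trajectory of $(S_b)$ converges to a point of $\Sigma_b$.

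**Proof.** For every ball $W$, the area formula (Ref. 13) gives

$$\int_{\mathbb R^n}\#(G^{-1}(b)\cap W)\,db=\int_W|\det DG|<+\infty .$$

Hence, for almost every $b$, the sets $G^{-1}(b)$ and $\Sigma_b$ are finite in every ball. Then $U_b(\Sigma_b)$ is countable and Theorem 3.1 applies. The set of cluster points of a bounded trajectory is connected and finite, so it is a singleton. $\square$

Here is a sufficient condition for boundedness.

**Proposition 3.1.** In addition to (A1)–(A3), suppose that $S$ is bounded, that $U$ is bounded from below, and that $\epsilon$ is $\mathcal C^1$ and nonincreasing. Then, for every $b$, all trajectories of $(S_b)$ are bounded.

**Proof.** The function $F=|\dot x|^2/2+\Phi(x)+\epsilon(U(x)-\inf U)$ satisfies

$$\dot F\le-\gamma|\dot x|^2+\epsilon\langle b,\dot x\rangle\le\epsilon^2|b|^2/(4\gamma),$$

so the solution is global. Since $S$ is bounded, $\Phi(x)\ge\alpha|x|-\beta$ for some $\alpha,\beta>0$. For large $t$, the function $F_b=F-\epsilon\langle b,x\rangle+\beta$ therefore satisfies

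$$F_b\ge\alpha|x|/2,\qquad \dot F_b\le|\dot\epsilon||b||x|\le(2|b|/\alpha)|\dot\epsilon|F_b .$$

As $\dot\epsilon$ is integrable, $F_b$ is bounded by the Gronwall lemma. $\square$

## 4. Case of a Slowly Varying Control: Local Minimization of $U$ over $\operatorname{argmin}\Phi$

**4.1. Generic Selection.** We introduce three further assumptions.

- (B1) $\Phi$ is subanalytic, i.e., its graph is a subanalytic subset of $\mathbb R^{n+1}$.
- (B2) $U$ is $\mathcal C^2$ and $\nabla^2U$ is locally Lipschitz.
- (B3) $\epsilon$ is positive and $\mathcal C^1$, and for each $p\in S$ there are $\theta\in(0,1]$ and $\kappa>0$ such that

$$\Phi(x)\ge\kappa\,d_S(x)^{1+1/\theta}\quad\text{for } x \text{ near } p, \tag{2}$$

$$\dot\epsilon(t)=o(\epsilon(t)^{2-\theta})\quad\text{as }t\to+\infty. \tag{3}$$

Assumption (B1) covers all semialgebraic functions and the penalty $d_S^2/2$ for subanalytic $S$. It also covers the penalties $\sum_i\max(f_i,0)^{k_i}$, with $f_i$ convex and analytic and integers $k_i\ge2$. No constraint qualification is required.

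**Remark 4.1.** Under (B1), the Łojasiewicz inequality (Ref. 14) gives (2) at every $p\in S$, for some $\theta$. Hence (B3) holds for every such $\Phi$ if $\epsilon$ is positive and $\mathcal C^1$ and $\dot\epsilon=O(\epsilon^{2-\eta})$ for all $\eta>0$. Examples are

$$(1+t)^{-\alpha}\ \ (0<\alpha\le1),\qquad 1/\log(2+t),\qquad 1/[(2+t)\log(2+t)].$$

If $\Phi$ has quadratic growth, as $d_S^2/2$ does, one may take $\theta=1$. Then (3) reads $\dot\epsilon/\epsilon\to0$.

**Theorem 4.1.** Assume (A1), (B1), (B2). There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$, depending only on $\Phi$ and $U$, with the following property. Let $b\notin\mathcal N$, let $\gamma>0$, and let $\epsilon$ satisfy (A3) and (B3). Then:

- (i) every bounded trajectory of $(S_b)$ converges to a point of $\Sigma_b$;
- (ii) its limit is a strict local minimizer of $U_b$ on $S$, unless $(x(0),\dot x(0))$ belongs to an exceptional subset of $\mathbb R^{2n}$ of Hausdorff dimension at most $2n-1$.

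In particular, if the assumptions of Proposition 3.1 also hold, then almost every trajectory of $(S_b)$ converges to a strict local minimizer of $U_b$ on $S$.

**4.2. Behavior near a Stationary Point.** Theorem 4.1 rests on a local result which involves neither tilts nor subanalyticity.

**Definition 4.1.** A point $\bar w$ is *$\theta$-regular* if there are $s_0>0$ and an open ball $W$ centered at $\bar w$ such that:

- (R1) For $0<s<s_0$, $J_s$ is $\mathcal C^1$ on $W$ and $DJ_s$ is Lipschitz on $W$, uniformly in $s$. Moreover, $DJ_s(\bar w)$ has a limit $P$ as $s\to0$.
- (R2) With $m=\dim\ker P$, the matrix $DJ_s(w)$ has orthonormal eigenvectors $e_1,\dots,e_m$, with eigenvalues $j_1,\dots,j_m$, which are $\mathcal C^1$ functions on $(0,s_0)\times W$. The derivatives of $e_i$ and $\log j_i$ with respect to $w$ and $\log s$ are bounded.
- (R3) $j_i(s,\bar w)=O(s^\theta)$ for $i=1,\dots,m$.

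For example, if $\Phi=d_S^2/2$, then $J_s=(sI+P_S)/(1+s)$. So $\bar w$ is 1-regular whenever $P_S$ is $\mathcal C^2$ and of constant rank near $\bar w$.

The matrix $P$ is symmetric and $0\le P\le I$. Letting $s\to0$ in Taylor's formula for $J_s$ gives

$$P_S(\bar w+z)=P_S(\bar w)+Pz+O(|z|^2). \tag{4}$$

Let $p\in\Sigma$ be such that $\bar w=p-\nabla U(p)$ is $\theta$-regular. Put $B=\nabla^2U(p)$, and let $\bar\Pi$ and $\bar Q$ be the orthogonal projectors onto $\operatorname{ran}P$ and $\ker P$. The *reduced Hessian* at $p$ is the symmetric operator on $\operatorname{ran}P$ given by

$$M=(P|_{\operatorname{ran}P})^{-1}-I+\bar\Pi B .$$

Its first two terms account for the curvature of $S$. Note that

$$MP=\bar\Pi(I-P+BP). \tag{5}$$

**Theorem 4.2.** Assume (A1), (A3), (B2), with $\epsilon$ positive and $\mathcal C^1$. Let $p\in\Sigma$ and $\theta\in(0,1]$ be such that (2) and (3) hold and $p-\nabla U(p)$ is $\theta$-regular. Suppose that $M$ has $k\ge1$ negative eigenvalues, counted with multiplicity. Then the initial conditions whose (S) trajectory converges to $p$ form a set of Hausdorff dimension at most $2n-k$.

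**Proposition 4.1.** Assume (A1) and (B2). Let $p\in\Sigma$ be such that $p-\nabla U(p)$ is $\theta$-regular. If $M$ is positive definite, or if $P=0$, then $p$ is a strict local minimizer of $U$ on $S$.

**Proposition 4.2.** Assume (A1) and (B1). There is a null set $\mathcal Z\subset\mathbb R^n$ such that each $\bar w\notin\mathcal Z$ is $\theta$-regular for every $\theta\in(0,1]$ for which (2) holds at $p=P_S(\bar w)$.

These three statements are proved in Sections 6.2–6.4.

**Proof of Theorem 4.1.** Let $\mathcal N$ be the union of the null set of Corollary 3.1, the set $G(\mathcal Z)$, and the image under $G$ of the points where $DG$ exists and is singular. The second set is null because $G$ is locally Lipschitz, and the third is null by the area formula. Assertion (i) is Corollary 3.1.

Let $b\notin\mathcal N$ and $p\in\Sigma_b$, and take $\theta$ from (B3). The point $\bar w=p-\nabla U_b(p)$ satisfies $G(\bar w)=b$. So $\bar w\notin\mathcal Z$, and $\bar w$ is $\theta$-regular. By (4), $DG(\bar w)=I-P+BP$ exists, and it is invertible by the choice of $\mathcal N$. This matrix is the identity on $\ker P$. By (5), it is block triangular with diagonal blocks $MP|_{\operatorname{ran}P}$ and $I$. Hence $M$ is invertible.

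If $p$ is not a strict local minimizer of $U_b$ on $S$, Proposition 4.1 shows that $M$ has a negative eigenvalue. Theorem 4.2, applied to $U_b$, then shows that $p$ attracts a set of dimension at most $2n-1$. Since $\Sigma_b$ is countable, (ii) follows. $\square$

## 5. Case of an Exceptional Tilt: A Counterexample

A degenerate inflection point of $U$ is an obvious obstacle to the conjecture of Ref. 1. The next example shows that nondegeneracy does not save it, because $\Phi$ itself can create a trap.

Write $x=(y,z)\in\mathbb R^2$ and $r=|x|$. Let $\chi:\mathbb R_+\to[0,1]$ be a semialgebraic $\mathcal C^2$ function equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,+\infty)$. Set

$$\Phi(x)=\chi(r)\frac{z^2}{1-r}+\Lambda\max(r-1/4,0)^3,\qquad U(x)=\frac{(z-1)^2}{2}+\frac{(y^2-1)^2}{16},$$

where the first term of $\Phi$ is zero for $r\ge3/4$.

**Proposition 5.1.** For $\Lambda$ large enough, $\Phi$ is convex, semialgebraic, and $\mathcal C^2$, and $S=[-1/4,1/4]\times\{0\}$. The origin is the unique maximizer of $U$ on $S$, and $\partial_y^2U(0)=-1/4$. Let $\gamma>0$, and let $\epsilon$ be a positive $\mathcal C^1$ slow control with $\dot\epsilon=o(\epsilon^2)$, for instance $(1+t)^{-\alpha}$ with $0<\alpha<1$. Then the (S) trajectories issued from some nonempty open subset of $\mathbb R^4$ converge to the origin.

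The proof is in Section 6.5. These data satisfy all the assumptions of Theorem 4.1, so the set $\mathcal N$ cannot be removed from its statement. The trap arises because $S$ is flat at the origin, while the curvature of the nearby level curves of $\Phi$ on the $z$-axis tends to $1/2$.

## 6. Proof of the Main Results

The letters $c$ and $C$ denote positive constants which may change from line to line. Differential inequalities for locally Lipschitz functions are understood almost everywhere. We use the energy $E=|\dot x|^2/2+\Phi(x)$, which satisfies

$$\dot E=-\gamma|\dot x|^2-\epsilon\langle\nabla U(x),\dot x\rangle. \tag{6}$$

### 6.1. Proof of Theorem 3.1

(i) Since $\ddot x+\gamma\dot x$ is bounded, so is $\dot x$. Hence $\dot E\le-\gamma|\dot x|^2+C\epsilon$. Fix $z\in S$ and, as in Ref. 1, put $h=\langle\dot x,x-z\rangle+\gamma|x-z|^2/2$. Convexity gives $\dot h\le|\dot x|^2-\Phi(x)+C\epsilon$. So the bounded function $h+2E/\gamma$ has derivative at most $-E+C\epsilon$.

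For fixed $T$ and $t\to+\infty$, it follows that $\int_{t-T}^tE\le C+o(1)$, with $C$ independent of $T$. Also, $\dot E\le C\epsilon$ gives $E(t)\le\min_{[t-T,t]}E+o(1)$. Thus $\limsup E\le C/T$ for every $T$, which proves (i).

(ii) We use a Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy (Ref. 15), together with a level-crossing argument familiar from stochastic approximation (Ref. 16).

Let $\Omega\subset S$ be the compact set of cluster points. Let $\hat U$ be the product of $U$ with a smooth compactly supported function equal to $1$ near the closure of the trajectory. Let $\ell$ be a Lipschitz constant of $\nabla\hat U$, put $\lambda=\ell+1$, and define

$$f(y)=\min_{z\in S}\{\hat U(z)+\lambda|z-y|^2/2\}.$$

This problem is strongly convex. Its solution $\zeta(y)$ is Lipschitz in $y$, and $\nabla f(y)=\lambda(y-\zeta(y))$.

Put $r(y)=\langle y-\zeta(y),\nabla\hat U(y)\rangle$. For $y\in S$, optimality gives $\langle\nabla\hat U(\zeta(y)),y-\zeta(y)\rangle\ge\lambda|y-\zeta(y)|^2$, whence $r(y)\ge|y-\zeta(y)|^2$. Therefore

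$$y\in\Omega,\ r(y)\le0\quad\Longrightarrow\quad \zeta(y)=y,\quad y\in\Sigma,\quad f(y)=U(y). \tag{7}$$

Now let $y=x+\dot x/\gamma$, so that $\gamma\dot y=-\nabla\Phi(x)-\epsilon\nabla U(x)$. For every $z\in S$, convexity gives

$$\langle y-z,\nabla\Phi(x)\rangle\ge\frac1\gamma\frac{d}{dt}\Phi(x). \tag{8}$$

Set $V=f(y)+\lambda\Phi(x)/\gamma^2$. By (i), and by (8) with $z=\zeta(y)$,

$$V=f(x)+o(1),\qquad\dot V\le-(\lambda/\gamma)\,\epsilon\,[r(x)+o(1)]. \tag{9}$$

Suppose that $\liminf V<\limsup V$, and choose $v\notin U(\Sigma)$ strictly between these numbers. By (7), $r>0$ on $\Omega\cap\{f=v\}$. By compactness and (9), $\dot V(t)\le0$ whenever $t$ is large and $V(t)$ is close to $v$. So $V$ cannot cross the level $v$ upward at large times, a contradiction. Thus $V$ converges.

Finally, suppose that $r(\bar x)>0$ for some $\bar x\in\Omega$. Choose $\rho>0$ such that $r\ge r(\bar x)/2$ on the ball $B(\bar x,2\rho)$, and times $t_l\to+\infty$ with $x(t_l)\to\bar x$. By (8), the derivative of $|y-\bar x|^2/2+\Phi(x)/\gamma^2$ is at most $C\epsilon$. Choose $t_l'$ with $C\int_{t_l}^{t_l'}\epsilon=\rho^2/4$.

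For large $l$, we have $|y-\bar x|\le\rho$, and hence $|x-\bar x|<2\rho$, on $[t_l,t_l']$. By (9), $V$ decreases by at least a fixed positive amount on each of these intervals. This contradicts its convergence. Hence $r\le0$ on $\Omega$, and (7) gives $\Omega\subset\Sigma$. $\square$

### 6.2. Proof of Theorem 4.2

We first show that, along a trajectory converging to $p$, the variable $w$ converges to $\bar w=p-\nabla U(p)$ and moves slowly. We then compare two such trajectories by the classical method of invariant cones.

**Consequences of regularity.** For $(s,w)\in(0,s_0)\times W$, set

$$A=s(DJ_s(w))^{-1},\qquad a_i=s/j_i,\qquad Q=\sum_{i=1}^me_ie_i^{\mathsf T},\qquad\Pi=I-Q.$$

If $m=0$, all sums and maxima over $1\le i\le m$ are zero.

By (R2) and (R3), $j_i\le Cs^\theta$ on $W$. We have $Pe_i=(P-DJ_s)e_i+j_ie_i$. Moreover, $\|Q-\bar Q\|=\|\bar\Pi Q\|$, because $Q$ and $\bar Q$ have the same rank. Hence

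$$\|DJ_s(w)-P\|+\|Q-\bar Q\|\le C|w-\bar w|+o(1)\qquad(s\to0), \tag{10}$$

uniformly on $W$. After shrinking $W$ and $s_0$, the matrix $DJ_s+Q$ is close to the invertible matrix $P+\bar Q$, and

$$A=\sum_ia_ie_ie_i^{\mathsf T}+s(DJ_s+Q)^{-1}\Pi .$$

It follows that

$$cs^{1-\theta}\le a_i\le C,\qquad\|A\Pi\|=\|\Pi A\|\le Cs, \tag{11}$$

and that $A$, $e_i$, $\log a_i$ are Lipschitz in $w$, uniformly in $s$.

**Rescaled variables.** Put

$$\sigma=\dot\epsilon/\epsilon,\qquad K=\epsilon^{1-\theta},\qquad\omega=\epsilon+|\sigma|.$$

By (3), $\omega=o(K)$. For large $t$ we have $\epsilon\le K\le1$, so $\int^{+\infty}K=+\infty$. Along a trajectory, define

$$u=\dot x/\epsilon,\qquad w=x+\nabla\Phi(x)/\epsilon,\qquad g=w-x+\nabla U(x).$$

Then $x=J_\epsilon(w)$, and (S) becomes

$$\dot u=-\gamma u-g-\sigma u. \tag{12}$$

Suppose that $\epsilon(t)<s_0$ and $w(t)\in W$. By (1) and the inverse function theorem, $\Phi$ is $\mathcal C^2$ near $x(t)$ and $\epsilon I+\nabla^2\Phi(x)=A$. Here and below, $A,a_i,e_i,Q,\Pi$ are evaluated at $(\epsilon(t),w(t))$. Therefore

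$$\dot w=Au-\sigma(w-x),\qquad\dot g=Au+R,\qquad R:=\epsilon(\nabla^2U(x)-I)u-\sigma(w-x). \tag{13}$$

With (R2), this gives

$$|\dot e_i|+|\dot a_i|/a_i\le C(|Au|+\omega). \tag{14}$$

Each direction $e_i$ carries a damped oscillator, which we estimate as follows.

**Lemma 6.1.** Let $a,\alpha,\beta$ be locally Lipschitz real functions with $0<a\le a_{\max}$, $|\dot a|\le\gamma a/2$, and

$$\dot\alpha=a\beta+f_1,\qquad\dot\beta=-\gamma\beta-\alpha+f_2 .$$

Then $N=[\alpha^2+(\alpha+\gamma\beta)^2+2a\beta^2]^{1/2}$ is comparable to $|\alpha|+|\beta|$, and

$$\dot N\le-caN+C(|f_1|+|f_2|).$$

All constants depend only on $\gamma$ and $a_{\max}$.

**Proof.** The comparability is clear. Differentiation gives

$$\frac{d}{dt}N^2\le-2\gamma a\beta^2-2\gamma(\alpha+\gamma\beta)^2+2\dot a\beta^2+CN(|f_1|+|f_2|).$$

The sum of the first three terms is at most $-\gamma a\beta^2-2\gamma(\alpha+\gamma\beta)^2\le-caN^2$. Divide by $2N$ where $N>0$, and note that $\dot N=0$ almost everywhere on $\{N=0\}$. $\square$

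**Claim 6.1.** If $x(t)\to p$, there are times $t_l\to+\infty$ such that $|g(t_l)|+|u(t_l)|\to0$.

**Proof.** We add a correction to the rescaled energy $E/\epsilon+U(x)$ of Ref. 4. By (3) and (6),

$$\frac{d}{dt}\Big[\frac E\epsilon+U(x)\Big]=-\frac{\gamma|\dot x|^2}{\epsilon}-\frac{\sigma E}{\epsilon}\le-\frac{\gamma|\dot x|^2}{\epsilon}+o(1)\,\epsilon^{-\theta}E. \tag{15}$$

Put $d=d_S(x)$ and $D=\langle\dot x,x-P_S(x)\rangle+\gamma d^2/2$, so that $D\ge-|\dot x|^2/(2\gamma)$. Since $I-P_S$ is nonexpansive and $\Phi$ is convex,

$$\dot D\le|\dot x|^2-\Phi(x)+C\epsilon d .$$

For large $t$, (2) and Young's inequality yield

$$C\epsilon d\le\Phi(x)/4+C'\epsilon^{1+\theta},\qquad\epsilon^{1-\theta}d^2\le C(\Phi(x)+\epsilon^{1+\theta}).$$

Since $\sigma=o(\epsilon^{1-\theta})$, the second inequality gives $|\sigma D|\le o(1)(|\dot x|^2+\Phi(x)+\epsilon^{1+\theta})$. Hence, for large $t$,

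$$\frac{d}{dt}(\epsilon^{-\theta}D)\le\epsilon^{-\theta}\big(2|\dot x|^2-\Phi(x)/2\big)+C\epsilon. \tag{16}$$

Let $0<\mu\le\gamma/8$. Since $\epsilon^{-\theta}\le\epsilon^{-1}$ for large $t$, the function $E/\epsilon+U(x)+\mu\epsilon^{-\theta}D$ is eventually at least $U(x)$, so it is bounded from below. By (15) and (16), its derivative is eventually at most $\epsilon(C\mu-\gamma|u|^2/2)$, where $C$ does not depend on $\mu$. As $\mu$ is arbitrary,

$$\int_0^t\epsilon|u|^2=o\Big(\int_0^t\epsilon\Big).$$

Because $\sigma\to0$, the function $\epsilon$ varies by a factor $1+o(1)$ on intervals of length one. So there are such intervals $I_l$, going to infinity, with $\int_{I_l}|u|^2\to0$.

The formula $g=\nabla\Phi(x)/\epsilon+\nabla U(x)$ gives $|\dot g|\le C|u|+C|\sigma|(1+|g|)$. Thus the oscillation of $g$ on $I_l$ is $o(1)(1+\max_{I_l}|g|)$. Let $\phi_l$ be the translate to $I_l$ of a fixed nonnegative test function on $(0,1)$ with integral one. By (12),

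$$\int g\phi_l=\int u\,[\dot\phi_l-(\gamma+\sigma)\phi_l]\to0 .$$

These two facts imply $\max_{I_l}|g|\to0$. It remains to take for $t_l$ a minimum point of $|u|$ on $I_l$. $\square$

**Claim 6.2.** If $x(t)\to p$, then $g\to0$, $u\to0$, $w\to\bar w$, and $|Au|=o(K)$.

**Proof.** Since $x\to p$, we have $w-\bar w=g+o(1)$. Fix a small $\eta>0$, and consider large times at which $|g|+|u|\le\eta$. At such times $w\in W$.

Let $N_i$ be the quantity of Lemma 6.1 for $a=a_i$, $\alpha=\langle g,e_i\rangle$, $\beta=\langle u,e_i\rangle$, and put

$$Y=\sum_iN_i,\qquad Z=\sum_ia_iN_i .$$

By (11), $|Au|\le C(Z+\epsilon)$ and $cKY\le Z\le C\eta$. By (14), the condition $|\dot a_i|\le\gamma a_i/2$ holds if $\eta$ is small. By (12) and (13), the forcing terms are

$$f_1=\langle R,e_i\rangle+\langle g,\dot e_i\rangle,\qquad f_2=-\sigma\langle u,e_i\rangle+\langle u,\dot e_i\rangle,$$

and $|R|\le C\omega$. Lemma 6.1 gives

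$$\dot N_i\le-ca_iN_i+C\omega+C(|g|+|u|)Z. \tag{17}$$

For small $\eta$, summation yields

$$\dot Y\le-cKY+o(K). \tag{18}$$

Next, $J_\epsilon(w)-J_\epsilon(\bar w)=x-J_\epsilon(\bar w)\to0$. By (10), this implies $|Pg|\le C\eta|g|+o(1)$, and hence $|\Pi g|\le C\eta|g|+o(1)$. Since $|Qg|\le Y$, we obtain for small $\eta$

$$|g|\le2Y+o(1). \tag{19}$$

Finally, (12) gives

$$\frac{d}{dt}|u|\le-(\gamma/2)|u|+|g|. \tag{20}$$

For large $l$, consider the maximal interval starting at $t_l$ on which $|g|+|u|\le\eta$. The error terms above are functions of $t$ which do not depend on $l$. Claim 6.1 and (18), (19), (20) show successively that the suprema of $Y$, $|g|$, $|u|$ over this interval tend to zero as $l\to+\infty$. So the interval is unbounded for large $l$. We conclude that $g\to0$, $u\to0$, and $w\to\bar w$.

It remains to prove that $Z=o(K)$. Let $\bar a_i(t)=a_i(\epsilon(t),\bar w)$. By (R2), $\bar a_i$ is comparable to $a_i$, and the logarithmic derivative of $\bar a_i/K$ is $O(|\sigma|)=o(\bar a_i)$. Put $z_i=\bar a_iN_i/K$ and $z=\max_iz_i$. Then $Z\le CKz$, and (17) becomes

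$$\dot z_i\le-\bar a_i\,[cz_i-o(1)(1+z)].$$

At almost every time, $\dot z=\dot z_i$ for an index realizing the maximum. So, for each $\nu>0$, we have $\dot z\le-c\nu K$ at almost all large times at which $z\ge\nu$. Since $\int^{+\infty}K=+\infty$, eventually $z\le\nu$. Thus $z\to0$. $\square$

**Comparison of two trajectories.** We now use a new small parameter $\eta>0$, to be fixed below. Consider integers $T$ so large that, for $t\ge T$, we have $\epsilon<\min(s_0,1)$, $\omega\le\eta K$, and the term $o(1)$ in (10) is at most $\eta$ at $s=\epsilon(t)$. Let $\mathcal W_T$ be the family of trajectories such that

$$|x-p|+|w-\bar w|+|u|+|Au|/K\le\eta\qquad\text{for all }t\ge T. \tag{21}$$

By Claim 6.2, every trajectory converging to $p$ belongs to some $\mathcal W_T$. From now on, $c$, $C$, and the constants in $O(\cdot)$ are independent of $\eta$, of $T$, and of the trajectories.

Take $x,\tilde x\in\mathcal W_T$. A tilde marks the quantities attached to $\tilde x$, and $\delta$ denotes differences, as in $\delta w=\tilde w-w$. Put

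$$\Delta=|\delta w|+|\delta u|,\qquad h=g+\gamma u,\qquad\xi=\bar\Pi\,\delta x .$$

For $1\le i\le m$, let $N_i$ now be the quantity of Lemma 6.1 for $a=a_i$, $\alpha=\langle\delta g,e_i\rangle$, $\beta=\langle\delta u,e_i\rangle$. Put also

$$a_0=1,\qquad N_0=|\Pi\,\delta h|,\qquad N=\max_{0\le i\le m}N_i .$$

Then

$$cN\le|Q\,\delta g|+|\delta h|\le CN. \tag{22}$$

**Claim 6.3.** If $\eta$ is small enough, then for $t\ge T$,

$$\Delta\le C(|\xi|+N), \tag{23}$$

$$\dot\xi=-(\epsilon/\gamma)\,[M\xi+O(N+\eta\Delta)], \tag{24}$$

$$\dot N_i\le-a_i(cN_i-C\eta\Delta),\qquad0\le i\le m. \tag{25}$$

**Proof.** From $x=J_\epsilon(w)$, (10), and (21), we get

$$\delta x=P\delta w+O(\eta\Delta),\qquad\delta g=(I-P+BP)\delta w+O(\eta\Delta).$$

Using (5), we deduce that

$$\xi=P\delta w+O(\eta\Delta),\qquad\bar\Pi\,\delta g=M\xi+O(\eta\Delta),\qquad\bar Q\,\delta g=\bar Q\,\delta w+\bar QB\xi+O(\eta\Delta).$$

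The first and third relations give $|\delta w|\le C(|\xi|+|\bar Q\delta g|+\eta\Delta)$. Moreover, $\gamma\,\delta u=\delta h-\delta g$ and $\|Q-\bar Q\|\le C\eta$. With (22), this proves (23) for small $\eta$. The second relation proves (24), since

$$\dot\xi=\epsilon\bar\Pi\,\delta u=(\epsilon/\gamma)\bar\Pi(\delta h-\delta g).$$

We turn to (25). By (12) and (13),

$$\delta\dot u=-\gamma\,\delta u-\delta g-\sigma\,\delta u,\qquad\delta\dot g=A\,\delta u+(\tilde A-A)\tilde u+\delta R .$$

Assumption (B2) gives $|\delta R|\le C\omega\Delta\le C\eta K\Delta$. Inequalities (14) and (21) give $|\dot e_i|+|\dot a_i|/a_i\le C\eta K$. For $1\le i\le m$, write

$$\langle(\tilde A-A)\tilde u,e_i\rangle=\langle\tilde A\tilde u,e_i-\tilde e_i\rangle+\langle\tilde u,\tilde a_i\tilde e_i-a_ie_i\rangle .$$

The first term is $O(\eta K\Delta)$ by (21). The second is $O(\eta a_i\Delta)$, because $e_i$ and $\log a_i$ are Lipschitz in $w$. Since $K\le Ca_i$, both forcing terms in Lemma 6.1 are $O(\eta a_i\Delta)$. This proves (25) for $i\ge1$.

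For $i=0$, we have

$$\delta\dot h=-\gamma\,\delta h+A\,\delta u+(\tilde A-A)\tilde u+\delta R-\gamma\sigma\,\delta u .$$

Here $\|\Pi A\|+\|\dot\Pi\|\le C\eta$ and $|(\tilde A-A)\tilde u|\le C\eta\Delta$. Hence

$$\frac{d}{dt}(\Pi\,\delta h)=-\gamma\Pi\,\delta h+O(\eta\Delta),$$

which completes the proof. $\square$

**End of the proof.** Split $\operatorname{ran}P=F_-\oplus F_+$ into the spectral subspaces of $M$ for the negative and the nonnegative eigenvalues. Then $\dim F_-=k$, and $M\le-\lambda I$ on $F_-$ for some $\lambda>0$. Let $X_-$ and $X_+$ be the norms of the two components of $\xi$. For $\mu\in(0,1)$, consider the inequalities

$$X_+<X_-,\qquad N<\mu X_- . \tag{26}$$

As long as they hold, (23) gives $\Delta\le CX_-$, and (24) gives

$$\dot X_-\ge(\epsilon/\gamma)[\lambda-C(\mu+\eta)]X_-,\qquad\dot X_+\le(\epsilon/\gamma)\,C(\mu+\eta)X_- .$$

Fix $\mu$ small, and then $\eta$ small compared with $\mu$. We can thus arrange that $C(\mu+\eta)\le\lambda/4$ and, by (25), that $\dot N_i\le0$ whenever $N_i\ge\mu X_-/2$. Then $X_-$ and $X_--X_+$ increase, and $\mu X_--N_i$ increases whenever $N_i\ge\mu X_-/2$. So neither inequality in (26) can become an equality.

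Consequently, if (26) held at time $T$, it would hold for all $t\ge T$, and

$$X_-(t)\ge X_-(T)\exp\Big(\frac{3\lambda}{4\gamma}\int_T^t\epsilon\Big)\to+\infty .$$

This contradicts (21). Therefore $X_-\le X_++N/\mu$ at time $T$. By (22) and (23), at that time

$$\Delta\le(C/\mu)\big(X_++|\bar Q\,\delta g|+|\delta h|+\eta\Delta\big).$$

We require also that $C\eta/\mu\le1/2$, so that the last term can be absorbed in the left side.

Let $\pi_+$ be the orthogonal projector onto $F_+$. Since $|\delta x|+|\delta\dot x|\le\Delta$, we have shown that the map

$$(x(T),\dot x(T))\mapsto(\pi_+x(T),\ \bar Qg(T),\ h(T))\in F_+\times\ker P\times\mathbb R^n$$

is injective on the states at time $T$ of the trajectories of $\mathcal W_T$, and has a Lipschitz inverse. The target has dimension $(n-m-k)+m+n=2n-k$. So these states form a set of Hausdorff dimension at most $2n-k$.

The flow from time $T$ back to time $0$ is locally Lipschitz on its open domain, so the same bound holds for the initial conditions. Taking the union over the integers $T$ proves the theorem. $\square$

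### 6.3. Proof of Proposition 4.1

Let $\bar w=p-\nabla U(p)$. The function $\psi(w)=\max_{x\in S}\{\langle w,x\rangle-|x|^2/2\}$ has gradient $P_S$. By (4),

$$\psi(\bar w+z)=\langle\bar w+z,p\rangle-|p|^2/2+\langle Pz,z\rangle/2+O(|z|^3).$$

If $p+y\in S$, the left side is at least $\langle\bar w+z,p+y\rangle-|p+y|^2/2$. Hence

$$\langle\nabla U(p),y\rangle\ge\langle z,y\rangle-|y|^2/2-\langle Pz,z\rangle/2-C|z|^3 .$$

Fix $\mu>0$ and take $z=(P+\mu I)^{-1}y$, so that $\langle Pz,z\rangle\le\langle y,z\rangle$. Taylor's formula gives

$$U(p+y)-U(p)\ge\tfrac12\big\langle[(P+\mu I)^{-1}-I+B]y,y\big\rangle-o(|y|^2).$$

As $\mu\to0$, the diagonal block of the bracketed matrix on $\operatorname{ran}P$ tends to $M$. Its block on $\ker P$ is $\mu^{-1}I+O(1)$, and its off-diagonal blocks do not depend on $\mu$. So the matrix is positive definite for small $\mu$, and $p$ is a strict local minimizer. $\square$

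### 6.4. Proof of Proposition 4.2

Globally subanalytic sets are stable under first-order definitions and admit definable choice (Ref. 17). We also need Pawłucki's version of the Puiseux theorem with parameters (Ref. 18; see also Section 1.8 of Ref. 19), in the following form.

**Lemma 6.2.** Let $\Omega\subset\mathbb R^n$ be an open ball, and let $f:(0,1)\times\Omega\to\mathbb R^d$ be bounded and globally subanalytic. For almost every $\bar w\in\Omega$, there is an integer $q\ge1$ such that $(\tau,w)\mapsto f(\tau^q,w)$ coincides, for small $\tau>0$ and $w$ near $\bar w$, with a map which is analytic near $(0,\bar w)$.

It suffices to prove the proposition in an arbitrary ball $\Omega$. The points $J_s(w)$ with $w\in\Omega$ stay in a fixed closed ball, on which $\Phi$ is globally subanalytic. So $\varphi_s(w)$ and $J_s(w)$ are bounded globally subanalytic functions on $(0,1)\times\Omega$.

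Where $DJ_s(w)$ exists and is symmetric, let $j_1\le\dots\le j_n$ be its eigenvalues, and let $e_1,\dots,e_n$ be a globally subanalytic choice of corresponding orthonormal eigenvectors. Elsewhere, use the identity matrix in place of $DJ_s(w)$.

Apply Lemma 6.2 to all these functions together. For almost every $\bar w$, they are analytic in $(\tau,w)$ near $(0,\bar w)$, where $s=\tau^q$. This gives (R1).

Each $j_i$ is positive for $\tau>0$. So $j_i=\tau^{l_i}k_i(\tau,w)$, where $l_i\ge0$ is an integer, $k_i$ is analytic, and $k_i(0,\cdot)$ is not identically zero. The zero set of $k_i(0,\cdot)$ is null. Countably many of the neighborhoods just obtained cover almost all of $\Omega$, so we may discard these zero sets and assume that $k_i(0,\bar w)>0$. Now

$$\log j_i=(l_i/q)\log s+\log k_i,\qquad\frac{\partial}{\partial\log s}=\frac\tau q\,\frac{\partial}{\partial\tau}.$$

Hence (R2) holds on a smaller neighborhood, with the first $m$ eigenpairs. The points discarded so far do not depend on $\theta$.

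Suppose that (2) holds at $p=P_S(\bar w)$. For small $s$ and $w$ near $\bar w$, the point $x=J_s(w)$ is close to $p$. With $d=d_S(x)$, we have $|x-w|^2\ge d_S(w)^2-2d_S(w)d$. Young's inequality then gives

$$0\ge\varphi_s(w)-d_S(w)^2/2\ge\kappa d^{1+1/\theta}/s-Cd\ge-C's^\theta .$$

So the analytic extension of $\varphi_{\tau^q}(w)$ equals $d_S(w)^2/2$ at $\tau=0$, and its Taylor coefficients in $\tau$ of order $l$, for $0<l<q\theta$, vanish identically in $w$. Differentiating twice in $w$ yields $DJ_s(\bar w)-P=O(s^\theta)$. By Weyl's inequality, the $m$ smallest eigenvalues of $DJ_s(\bar w)$ are $O(s^\theta)$. This is (R3). $\square$

### 6.5. Proof of Proposition 5.1

The function $(z,\beta)\mapsto z^2/\beta$ is convex and nonincreasing in $\beta>0$, and $1-r$ is concave. So $z^2/(1-r)$ is convex on the open unit disk. It is $\mathcal C^2$ there, since it equals $(z^2+z^2r)/(1-r^2)$ and $z^2r$ is positively homogeneous of degree three and smooth away from the origin.

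The function $\max(r-1/4,0)^3$ is convex and $\mathcal C^2$, and its Hessian is positive definite on the compact annulus $1/2\le r\le3/4$. Hence $\Phi$ is convex for large $\Lambda$. The assertions on $S$ and $U$ follow from the formulas.

Keep the notation $\sigma=\dot\epsilon/\epsilon$; here $\sigma=o(\epsilon)$. Put $\zeta=(z/\epsilon-1/2,\ \dot z/\epsilon)$, and consider large times at which

$$|y|\le\epsilon/10,\qquad|\zeta|\le1/100. \tag{27}$$

Then $r=O(\epsilon)$, $\partial_z\Phi=2z+O(\epsilon^2)$, and $\partial_zU=-1+O(\epsilon)$. The second component of (S) becomes

$$\dot\zeta=\begin{pmatrix}0&1\\-2&-\gamma\end{pmatrix}\zeta+O(\epsilon).$$

The eigenvalues of this matrix have negative real parts. So there is a Euclidean norm $\|\cdot\|\ge|\cdot|$ on $\mathbb R^2$ for which

$$\frac{d}{dt}\|\zeta\|\le-c\|\zeta\|+C\epsilon. \tag{28}$$

The first component of (S) reads

$$\ddot y+\gamma\dot y+a(t)y=0,\qquad a=\frac{z^2}{r(1-r)^2}-\frac{\epsilon(1-y^2)}4 .$$

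Under (27), we have $0.48\le z^2/(\epsilon r)\le0.51$. So $\epsilon/5\le a\le\epsilon/3$ for large $t$. The function $N=[y^2+(y+2\dot y/\gamma)^2]^{1/2}$ then satisfies

$$\frac{d}{dt}N^2=-\frac4\gamma\Big(\dot y^2+ay^2+\frac{2a}\gamma y\dot y\Big)\le-\frac2\gamma(\dot y^2+ay^2)\le-c\epsilon N^2 .$$

Since $\sigma=o(\epsilon)$, the ratio $N/\epsilon$ is nonincreasing at these times.

The strict inequalities

$$N<\epsilon/10,\qquad\|\zeta\|<1/100$$

imply (27). By (28) and the monotonicity of $N/\epsilon$, they persist for all $t\ge T$ if they hold at a sufficiently large time $T$. They define a nonempty open set of states at time $T$, and the corresponding trajectories satisfy $x(t)=O(\epsilon(t))\to0$.

Finally, the nonnegative function $F=E+\epsilon U(x)$ satisfies $\dot F\ge-(2\gamma+|\sigma|)F$. So these trajectories extend backward to $t=0$. By continuous dependence, their initial conditions form a nonempty open set. $\square$
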